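# The largest bootstrap minimizer: gradual change point estimation without a threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function vanishes up to an unknown point $\vartheta_0$ and then grows like $(x-\vartheta_0)^q$. This point is the largest minimizer of the integrated regression function. Its empirical counterpart is inconsistent, and the usual remedy introduces a threshold. We show that resampling alone is a remedy: the maximum of $B$ bootstrap minimizers is consistent. We obtain its limit distribution for every sequence $B\to\infty$ of at most polynomial growth. There is a phase transition at $B=n^{\gamma/(2q+1)}$, where $\gamma\in(1/2,1]$ is the persistence exponent of one Brownian motion above the frozen path of another. The choice $B=n$ gives the rate $(\log n/n)^{1/(2q+1)}$ for all $q$ at once. No deterministic $B$ of polynomial growth reduces $\log n$ to $\sqrt{\log n}$, but a data-dependent $B$ reduces it to $\log\log n$.

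## 1 Introduction

We study the estimation of the largest minimizer $\vartheta_0$ of an objective function $M$ that is zero on $[0,\vartheta_0]$ and positive afterwards. Hušková, Neumeyer and Selk (2026), cited below as HNS, meet this problem when locating a gradual change in a regression function. They point out that the largest minimizer $\bar\vartheta_n$ of the empirical objective $M_n$ is inconsistent. They replace it by $\int_0^1 I\{M_n(\vartheta)\le t_n\}\,d\vartheta$, and their simulations show a strong dependence on the threshold $t_n$.

Their Figure 2 shows the distribution of the discarded estimator $\bar\vartheta_n$, which has two modes. In that example the limit is an arcsine law on $[0,\vartheta_0]$, so $\vartheta_0$ is the right endpoint of its support. This raises the question answered here. *Can the inconsistent argmin be repaired by computing it on $B$ bootstrap samples and keeping the largest value? If so, how large must $B$ be, and how accurate is the result?*

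The repair works for general objective functions. For the cumulative sum objective of HNS and a change of order $q$ we determine its behaviour precisely.

The arcsine law suggests an error of order $B^{-2}$. This is wrong, because all bootstrap samples share the same data. For moderate $B$ the estimator falls short of $\vartheta_0$ by $B^{-1/\gamma+o_P(1)}$, with a universal constant $\gamma\in(1/2,1]$. Beyond $B=n^{\gamma/(2q+1)}$ it exceeds $\vartheta_0$, by an amount that grows only like $(\log B)^{1/(2q+1)}$. Too many replications therefore cost little, and $B=n$ works for every $q$.

Thresholded objective functions are standard for partially identified models, see Manski and Tamer (2002) and Chernozhukov, Hong and Tamer (2007). For gradual changes they were used by Vogt and Dette (2015). Their estimator and method (1) of HNS need no knowledge of $q$ and have essentially the rate $n^{-1/(2q+2)}$. Method (3) of HNS and the estimator of Mallik, Banerjee and Sen (2013) reach the exponent $1/(2q+1)$, with bandwidths that depend on $q$. We reach this exponent without smoothing and without knowing $q$ or the error variance. For singularities of known type, where additional smoothness allows faster rates, see Raimondo (1998) and Goldenshluger, Tsybakov and Zeevi (2006).

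The closest use of resampling that we know is by Khan, Komarova and Nekipelov (2026). They recover an identified set by a majority vote among resampled maximizers, whose limit takes finitely many values. Eltzner (2020) uses bootstrap minimizers to test uniqueness, and Guo (2024) builds confidence sets as unions over perturbed optimization problems. Our estimator depends instead on the far tail of the bootstrap distribution. The exponent $\gamma$ that governs this tail was introduced by Mallein and Miłoś (2018). We need, and prove, a central limit theorem refining their law of large numbers.

Section 2 contains the general method. Section 3 applies it to gradual changes and gives the limit distribution and the rates. Section 4 treats a data-dependent number of replications. All proofs are in the appendix.

## 2 General estimation method

Let $0<\vartheta_0<1$. Let $M$ be continuous on $[0,1]$, zero on $[0,\vartheta_0]$ and positive on $(\vartheta_0,1]$. Let $M^*_{n,1},M^*_{n,2},\dots$ be resampled versions of an estimator $M_n$. We assume that they attain their minima and are i.i.d. given the data. Conditional probability given the data is denoted by $P^*$. Define

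$$\bar\vartheta^*_{n,b}=\sup\operatorname*{arg\,min}_{\vartheta\in[0,1]}M^*_{n,b}(\vartheta),\qquad \hat\vartheta_{n,B}=\max_{b\le B}\bar\vartheta^*_{n,b}.\tag{2.1}$$

**Theorem 2.1.** *Let $B=B_n\to\infty$ and assume the following.*

*(i) For some $r_n\to\infty$ and every fixed $J$, the processes $r_n(M^*_{n,b}-M)$, $b\le J$, converge jointly in distribution in $\ell^\infty[0,1]$ to $G+G_b$, $b\le J$. Here $G,G_1,G_2,\dots$ are independent with continuous paths, and the $G_b$ are identically distributed.*

*(ii) $P(\inf_{[0,\vartheta]}G_1-G_1(\vartheta_0)>y)>0$ for all $\vartheta<\vartheta_0$ and $y>0$.*

*(iii) $B\,P^*(\sup|M^*_{n,1}-M|>\eta)=o_P(1)$ for all $\eta>0$.*

*Then $\hat\vartheta_{n,B}\to\vartheta_0$ in probability.*

**Remark 2.2.** The rate $r_n$ need not be known, whereas a threshold has to be matched to it. Condition (ii) says that the resampling noise can outweigh the sampling noise on the flat part of $M$. Some such condition is needed, as the case $M^*_{n,b}=M_n$ shows.

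## 3 Gradual change point estimation

Let $(X_i,\varepsilon_i)$, $i=1,\dots,n$, be i.i.d. and

$$Y_i=m(X_i)+\varepsilon_i,\qquad E[\varepsilon_i\mid X_i]=0,\qquad E[\varepsilon_i^2\mid X_i=x]=\sigma^2(x),$$

where $X_i$ has a density $f$ on $[0,1]$. We use the objective functions of method (1) of HNS,

$$M_n(\vartheta)=\frac1n\sum_{i=1}^nY_iI\{X_i\le\vartheta\},\qquad M(\vartheta)=\int_0^\vartheta m(x)f(x)\,dx .$$

Each $M^*_{n,b}$ is computed from $n$ pairs drawn with replacement from the sample. After one sorting of the covariates, a replication costs $O(n)$ operations.

### 3.1 Consistency

**Corollary 3.1.** *Let $m$ be bounded and non-negative, zero on $[0,\vartheta_0]$ and positive on some interval $(\vartheta_0,\vartheta_0+\Delta)$. Let $f$ and $\sigma^2$ be positive and $E\varepsilon_1^2<\infty$. If $B\to\infty$ and $\log B=O(\sqrt n)$, then $\hat\vartheta_{n,B}$ is consistent.*

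### 3.2 Two universal constants

To the left of $\vartheta_0$ the bootstrap objective behaves like a sum of two Brownian motions. One comes from the data and is frozen, and the other comes from resampling. For independent standard Brownian motions $V$ and $W$ put

$$\xi_t=-\log P\big(V(s)+W(s)\ge0\text{ for all }s\in[1,e^t]\ \big|\ W\big).$$

**Theorem 3.2.** *There are constants $\gamma\in(1/2,1]$ and $\omega\in(0,\infty)$ such that*

$$(\xi_t-\gamma t)/\sqrt t\ \xrightarrow{d}\ N(0,\omega^2)\qquad\text{as }t\to\infty.$$

The constant $\gamma$ is the exponent $\gamma(1)$ of Mallein and Miłoś (2018), and the inequality $\gamma>1/2$ is theirs. The inequality $\gamma\le1$ is a direct consequence of the reverse hypercontractive inequality of Borell (1982).

### 3.3 Limit distribution and phase transition

We call a function $\varphi$ Hölder at $\vartheta_0$ if $\varphi(x)-\varphi(\vartheta_0)=O(|x-\vartheta_0|^\rho)$ for some $\rho>0$. The assumptions are as follows.

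**(A)** The functions $f$ and $\sigma^2$ are bounded, bounded away from zero and Hölder at $\vartheta_0$. Moreover $\sup_xE[|\varepsilon_1|^r\mid X_1=x]<\infty$ for some $r>2$.

**(B)** $m(x)=g(x)(x-\vartheta_0)_+^q$ with $q>0$. The function $g$ is measurable, bounded, non-negative and Hölder at $\vartheta_0$, and $g(\vartheta_0)>0$.

Put

$$h_n=n^{-1/(2q+1)},\qquad L_n=\log\frac1{h_n},\qquad \kappa=\frac{g^2(\vartheta_0)f(\vartheta_0)}{2(2q+1)\sigma^2(\vartheta_0)},$$

and define the continuous non-decreasing function

$$\Lambda_n(\vartheta)=\gamma\log\frac1{(\vartheta_0-\vartheta)\vee h_n}+\kappa n(\vartheta-\vartheta_0)_+^{2q+1}.$$

Roughly $e^{\Lambda_n(\vartheta)}$ replications are needed to see one minimizer beyond $\vartheta$. Our main result makes this precise.

**Theorem 3.3.** *Assume (A) and (B). Let $B\to\infty$ with $\log B=O(\log n)$, and put*

$$a_n=\log B-\gamma L_n,\qquad s_n^2=\omega^2\min(L_n,\gamma^{-1}\log B)+2(a_n)_+ .$$

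*Then*

$$\frac{\Lambda_n(\hat\vartheta_{n,B})-\log B}{s_n}\ \xrightarrow{d}\ N(0,1).$$

The theorem contains three regimes. Let $\Phi$ be the standard normal distribution function.

**Corollary 3.4.** *Let the assumptions of Theorem 3.3 hold.*

*(a) If $a_n/\sqrt{L_n}\to-\infty$, then $P(\hat\vartheta_{n,B}<\vartheta_0)\to1$ and*

$$\frac{\log\big(B^{1/\gamma}|\hat\vartheta_{n,B}-\vartheta_0|\big)}{\sqrt{\log B}}\ \xrightarrow{d}\ N(0,\omega^2/\gamma^3).$$

*(b) If $a_n/\sqrt{L_n}\to z\in\mathbb R$, then $P(\hat\vartheta_{n,B}>\vartheta_0)\to\Phi(z/\omega)$.*

*(c) If $a_n/\sqrt{L_n}\to\infty$, put $\delta_n=(a_n/(\kappa n))^{1/(2q+1)}$. Then $(\hat\vartheta_{n,B}-\vartheta_0)/\delta_n\to1$ in probability, and*

$$\frac{(2q+1)a_n}{s_n}\Big(\frac{\hat\vartheta_{n,B}-\vartheta_0}{\delta_n}-1\Big)\ \xrightarrow{d}\ N(0,1).$$

**Remark 3.5.** The limit in (a) does not depend on $m$, $f$ or the error distribution. The first assertion of (c) can be written as

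$$\int_0^{\hat\vartheta_{n,B}}m^2(x)f(x)\,dx=(1+o_P(1))\,\frac{2\sigma^2(\vartheta_0)\,a_n}{n}.$$

The left-hand side is the objective function of methods (2) and (5) of HNS, who threshold it at levels above $n^{-1/2}$. Resampling the linear objective in effect thresholds this quadratic one at a level $O(\log n/n)$, without estimating it.

### 3.4 Rates of convergence

Since $\gamma\le1$, the choice $B=n$ falls under case (c) for every $q>0$. For this choice, assumption (B) can be replaced by inequalities.

**Corollary 3.6.** *Assume (A). Let $m$ be measurable with $0\le m(x)\le C(x-\vartheta_0)_+^{q'}$ for some $C,q'>0$. Suppose that $\liminf_{x\downarrow\vartheta_0}m(x)/(x-\vartheta_0)^q\ge c>0$. Then for every $\eta>0$, with probability tending to one,*

$$0<\hat\vartheta_{n,n}-\vartheta_0\le(1+\eta)\Big(\frac{2(2q+1-\gamma)\,\sigma^2(\vartheta_0)}{c^2f(\vartheta_0)}\cdot\frac{\log n}{n}\Big)^{1/(2q+1)}.$$

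By Corollary 3.4(c) the constant is exact for this estimator.

No estimator can improve the power of $n$ uniformly over such functions. To see this, take $m_0=c(x-\vartheta_0)_+^q$ and $m_1=\min\{m_0,\,2c(x-\vartheta_0-h_n)_+^q\}$. Their change points differ by $h_n$, and $n\int(m_0-m_1)^2f=O(1)$. Le Cam's two-point argument therefore applies for normal errors.

The next result determines all rates that a deterministic $B$ can deliver, even if it is chosen with full knowledge of the model.

**Corollary 3.7.** *Assume (A) and (B), and let $\delta_n>0$. A deterministic sequence $B$ with $\log B=O(\log n)$ and $\hat\vartheta_{n,B}-\vartheta_0=O_P(\delta_n)$ exists if and only if $n\delta_n^{2q+1}/\sqrt{\log n}\to\infty$.*

| Estimator | Tuning uses $q$ | Rate |
|---|---|---|
| Method (1) of HNS; Vogt and Dette (2015) | no | $n^{-1/(2q+2)}$ † |
| Method (3) of HNS | yes | $(\log n/n)^{1/(2q+1)}$ † |
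| Mallik, Banerjee and Sen (2013) | yes | $n^{-1/(2q+1)}$ |
| (2.1) with $B=n$ | no | $(\log n/n)^{1/(2q+1)}$ |
| (2.1) with the best deterministic $B$ | yes | $(\sqrt{\log n}/n)^{1/(2q+1)}$ † |
| (2.1) with $\hat B$ from Section 4 | no | $(\log\log n/n)^{1/(2q+1)}$ |

*Table 1. Rates for $m(x)=(x-\vartheta_0)_+^q$. A dagger marks an additional factor that diverges arbitrarily slowly.*

## 4 Data-dependent number of replications

The barrier in Corollary 3.7 arises because the number of replications needed to reach $\vartheta_0$ is random. Its logarithm fluctuates by $\sqrt{\log n}$ from sample to sample. This number can be learned from the replications themselves. We count how many are needed to pass a preliminary lower bound for $\vartheta_0$, and then go somewhat further. Define

$$\check\vartheta_n=\hat\vartheta_{n,n}-(\hat\vartheta_{n,n^2}-\hat\vartheta_{n,n})\log n,\qquad \hat N=\min\{b:\bar\vartheta^*_{n,b}\ge\check\vartheta_n\},\qquad \hat B=\lceil\hat N(\log n)^9\rceil .$$

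All quantities use the same sequence of bootstrap samples. The rule involves none of $q,g,f,\sigma^2,\gamma,\omega$.

**Theorem 4.1.** *Under (A) and (B), with probability tending to one,*

$$-n^{-1/(2q+1)}<\hat\vartheta_{n,\hat B}-\vartheta_0\le\Big(\frac{16\log\log n}{\kappa n}\Big)^{1/(2q+1)}.$$

The numbers 9 and 16 have not been optimized.

## 5 Concluding remarks

The argmin of a flat objective function is inconsistent, but the upper tail of its bootstrap distribution locates the end of the flat part. For a gradual change it does so at a faster rate than thresholding the same objective function. The results also apply to two regression curves observed at common covariates, by taking differences of the responses.

All results are asymptotic, and we report no simulations. The expansions proceed in powers of $\log n$, so they may be inaccurate for small samples. We do not know $\gamma$ and $\omega$ in closed form. Theorem 3.3 does not by itself give confidence intervals, because $\Lambda_n$ involves $q$ and $\kappa$.

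## A Proofs

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

### A.1 Proof of Theorem 2.1 and Corollary 3.1

Let $\vartheta>\vartheta_0$ and $\eta=\frac13\min_{[\vartheta,1]}M>0$. A function within $\eta$ of $M$ has no minimizer in $[\vartheta,1]$. Hence by (iii)

$$P(\hat\vartheta_{n,B}>\vartheta)\le E\big[1\wedge B\,P^*(\sup|M^*_{n,1}-M|>\eta)\big]\to0 .$$

Now let $\vartheta<\vartheta_0$ and fix $J$. If $B\ge J$ and $\hat\vartheta_{n,B}\le\vartheta$, then $\inf_{[0,\vartheta]}M^*_{n,b}\le M^*_{n,b}(\vartheta_0)$ for all $b\le J$. This is a closed condition, and $M=0$ on $[0,\vartheta_0]$. By (i) and the portmanteau theorem,

$$\limsup_n P(\hat\vartheta_{n,B}\le\vartheta)\le E(1-\pi)^J,\qquad \pi=P\Big(\inf_{[0,\vartheta]}(G+G_1)>(G+G_1)(\vartheta_0)\ \Big|\ G\Big).$$

Condition (ii) with $y>2\sup|G|$ shows that $\pi>0$ almost surely. Letting $J\to\infty$ proves the theorem.

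For the corollary, the functions $(x,y)\mapsto yI\{x\le\vartheta\}$ form a VC-subgraph class with a square integrable envelope. So (i) holds with $r_n=\sqrt n$, by Donsker's theorem and its bootstrap version (Giné and Zinn, 1990). On $[0,\vartheta_0]$ the process $G_1$ is a Brownian motion with the strictly increasing clock $\int_0^\vartheta\sigma^2f$. This gives (ii). Bernstein's inequality and a union bound over the $n$ covariate values give

$$P^*(\sup|M^*_{n,1}-M_n|>\eta)\le2n\exp\Big(-\frac{n\eta^2}{2n^{-1}\sum_iY_i^2+2\eta\max_i|Y_i|}\Big).$$

Since $\max_i|Y_i|=o_P(\sqrt n)$ and $\sup|M_n-M|=o_P(1)$, condition (iii) follows. ∎

### A.2 Proof of Theorem 3.2

The processes $\tilde V(u)=e^{-u/2}V(e^u)$ and $\tilde W(u)=e^{-u/2}W(e^u)$ are stationary with covariance $e^{-|u-u'|/2}$. For a compact interval $I$ and a continuous function $w$ put

$$\xi_I[w]=-\log P(\tilde V+w\ge0\text{ on }I).$$

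This is finite, increasing in $I$ and decreasing in $w$. We have $\xi_t=\xi_{[0,t]}[\tilde W]$.

**Step 1: basic inequalities.** The covariance is positive, so Slepian's inequality gives, for adjacent intervals,

$$\xi_{I\cup I'}[w]\le\xi_I[w]+\xi_{I'}[w].\tag{A.1}$$

Let $\psi$ have Cameron–Martin norm $\|\psi\|$. The Cameron–Martin formula and Hölder's inequality give

$$\xi_I[w+\psi]\ge(1-1/p)\,\xi_I[w]-(p-1)\|\psi\|^2/2\qquad\text{for all }p>1.$$

Optimizing over $p$, and then exchanging $w$ and $w+\psi$, yields $\big|\sqrt{\xi_I[w+\psi]}-\sqrt{\xi_I[w]}\big|\le\|\psi\|/\sqrt2$. The constant function 1 on $I$ has squared norm $1+|I|/4$. By monotonicity in $w$, therefore,

$$\big|\sqrt{\xi_I[w]}-\sqrt{\xi_I[w']}\big|\le\sqrt{|I|}\,\sup_I|w-w'|\qquad\text{for }|I|\ge1.\tag{A.2}$$

Gaussian concentration for Lipschitz functionals gives $P(|\sqrt{\xi_t}-E\sqrt{\xi_t}|>y)\le2e^{-y^2}$. Together with (A.1) and stationarity, this shows for $t\ge1$ that

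$$\|\xi_t\|_4\le Ct,\qquad\|\xi_t-E\xi_t\|_4\le C\sqrt t,\qquad P(\xi_t>Ct)\le2e^{-t}.\tag{A.3}$$

By subadditivity the limit $\gamma=\lim E\xi_t/t=\inf_t E\xi_t/t$ exists. By (A.3), $\xi_t/t\to\gamma$ in probability.

**Step 2: bounds on $\gamma$.** Let

$$\pi_t=P\big(V+W\ge-1\text{ on }[0,e^t],\ (V+W)(e^t)>0\ \big|\ W\big).$$

Theorem 1.1 of Mallein and Miłoś (2018) states that $-t^{-1}\log\pi_t$ converges almost surely to a constant $\gamma(1)>1/2$. Inclusion of events and Slepian's inequality give

$$\xi_{[2\log t,\,t]}[\tilde W+1/t]\le-\log\pi_t\le\xi_t+O_P(1).$$

By (A.1)–(A.3) the left-hand side is $\xi_t+O_P(\log t)$. Thus $\gamma=\gamma(1)>1/2$.

Let $\chi,\chi'$ be i.i.d. centered Gaussian vectors and $S$ a Borel set. The inequality of Borell (1982), with exponents $0$ and $1/2$, states that

$$E\log P\big((\chi+\chi')/\sqrt2\in S\ \big|\ \chi\big)\ge2\log P(\chi\in S).$$

Apply it on increasingly fine grids in $[0,t]$ and use monotone convergence. Since $P(\tilde V\ge0\text{ on }[0,t])=\pi^{-1}\arcsin e^{-t/2}$, we get $E\xi_t\le t+2\log\pi$. Thus $\gamma\le1$.

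**Step 3: approximate additivity.** Let $t$ be large, and let $0=u_0<\dots<u_k=t$ with $u_j-u_{j-1}\ge\sqrt t$ for all $j$. We construct independent variables $\xi^{(j)}$, distributed as $\xi_{u_j-u_{j-1}}$, such that

$$\Big\|\xi_t-\sum_{j\le k}\xi^{(j)}\Big\|_2\le Ck\log t.\tag{A.4}$$

Split $[u_{j-1},u_j]$ into an initial interval $H_j$ of length $4\log t$ and the remaining interval $I_j$. With new independent standard normal variables $\chi_j$, put

$$\tilde V_j(u)=\tilde V(u)+e^{-(u-u_{j-1})/2}\big(\chi_j-\tilde V(u_{j-1})\big),\qquad u\in[u_{j-1},u_j].$$

These processes are independent, and each has the law of $\tilde V$ on its block. Outside an event of probability at most $2ke^{-t^2/4}$, we have $\sup_{I_j}|\tilde V_j-\tilde V|\le1/t$ for all $j$. Hence

$$e^{-\xi_t}\le\prod_j\exp\big(-\xi_{I_j}[\tilde W+1/t]\big)+2ke^{-t^2/4}.\tag{A.5}$$

Define $\tilde W_j$ in the same way, and let $\xi^{(j)}=\xi_{[u_{j-1},u_j]}[\tilde W_j]$.

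Consider the event that $\xi_t\le Ct$ and $\sup_{I_j}|\tilde W_j-\tilde W|\le1/t$ for all $j$. On this event the last term of (A.5) is at most $e^{-\xi_t}/2$. Also $\xi_{I_j}[\tilde W]\le Ct$. So by (A.2) the three numbers $\xi_{I_j}[\tilde W]$, $\xi_{I_j}[\tilde W+1/t]$ and $\xi_{I_j}[\tilde W_j]$ differ by at most $C$. Using (A.5) from below and (A.1) from above,

$$-Ck\le\xi_t-\sum_j\xi_{I_j}[\tilde W_j]\le Ck+\sum_j\xi_{H_j}[\tilde W].$$

Moreover $0\le\xi^{(j)}-\xi_{I_j}[\tilde W_j]\le\xi_{H_j}[\tilde W_j]$. Each term $\xi_{H_j}$ has $L^2$ norm $O(\log t)$. The complementary event has probability $O(e^{-t})$, so by (A.3) and Hölder's inequality it contributes $o(1)$ to the norm. This proves (A.4).

**Step 4: the limit law.** We use a blocking argument of the kind known for the range of a random walk (Le Gall, 1986). By (A.4) with two equal blocks,

$$|E\xi_{2t}-2E\xi_t|+|\operatorname{sd}(\xi_{2t})-\sqrt2\operatorname{sd}(\xi_t)|\le C\log t .$$

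Summing along dyadic sequences shows that $E\xi_t=\gamma t+O(\log t)$, and that $2^{-j/2}\operatorname{sd}(\xi_{2^j})$ has a finite limit $\omega$.

Given $t$, let $\ell$ be the power of two in $[t^{2/3},2t^{2/3})$, and let $k=\lfloor t/\ell\rfloor$. Use $k-1$ blocks of length $\ell$ and a last block of length in $[\ell,2\ell)$. By (A.3) and (A.4),

$$\xi_t-\gamma t=\sum_{j<k}(\xi^{(j)}-E\xi^{(j)})+O_P(t^{1/3}\log t).$$

The summands divided by $\sqrt\ell$ are i.i.d. They have bounded fourth moments, and their variance tends to $\omega^2$. Lyapunov's theorem gives the limit law.

**Step 5: $\omega>0$.** Let $A_t(x)=E\xi_{[0,t]}[\tilde W+x]$. It is convex in $x$, because Gaussian measures are log-concave. By (A.1), $A_t(x)\le\lceil t\rceil A_1(x)$. By dominated convergence there is $x_0>0$ with $A_1(x_0)\le\gamma/2$. For large $t$, convexity gives

$$A_t(0)-A_t(t^{-1/2})\ge\frac{A_t(0)-A_t(x_0)}{x_0\sqrt t}\ge\frac{\gamma\sqrt t}{3x_0}.$$

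On $[0,t]$, the law of $\tilde W+t^{-1/2}$ has a density $D$ with respect to that of $\tilde W$, and $ED^2=\exp\{(1+t/4)/t\}\le e^2$. So the left-hand side equals $-\operatorname{Cov}(\xi_t,D)\le e\operatorname{sd}(\xi_t)$. Hence $\omega\ge\gamma/(3ex_0)$. ∎

### A.3 Auxiliary lemmas for Theorems 3.3 and 4.1

Assume (A) and (B). Multiplying all $Y_i$ by a positive constant changes neither the estimators nor $\kappa$. We may therefore assume $\sigma^2(\vartheta_0)f(\vartheta_0)=1$. Put $\mu=g(\vartheta_0)f(\vartheta_0)$, so that $2\kappa=\mu^2/(2q+1)$.

Let $v(\vartheta)=\int_{\vartheta_0}^\vartheta\sigma^2f$, which is negative for $\vartheta<\vartheta_0$. On $[0,1]$ we have $|v(\vartheta)|\asymp|\vartheta-\vartheta_0|$ and $M(\vartheta)\asymp(\vartheta-\vartheta_0)_+^{q+1}$. For some $\rho>0$, as $\vartheta\to\vartheta_0$,

$$v(\vartheta)=(\vartheta-\vartheta_0)\big(1+O(|\vartheta-\vartheta_0|^\rho)\big),\qquad M(\vartheta)=\frac{\mu(\vartheta-\vartheta_0)_+^{q+1}}{q+1}\big(1+O(|\vartheta-\vartheta_0|^\rho)\big).\tag{A.6}$$

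Write $M_n^*=M^*_{n,1}$. The bootstrap probabilities that matter are polynomially small. We therefore need a Gaussian approximation whose conditional failure probability is smaller still.

**Lemma A.1.** *There is $\beta>0$ such that the following holds for every $A>0$. On an extended probability space there are two-sided standard Brownian motions $W$ and $V$, depending on $n$. The process $V$ and the resampling indices are jointly independent of the $\sigma$-field $\mathcal F$ generated by $W$ and the data. With $P^*=P(\cdot\mid\mathcal F)$, the event $\mathcal E$ that*

$$\big|n(M_n^*(\vartheta)-M_n^*(\vartheta_0))-nM(\vartheta)-(W+V)(nv(\vartheta))\big|\le n^{-\beta}\Big(\sqrt{n(|v(\vartheta)|\vee h_n)}+nM(\vartheta)\Big)$$

*for all $\vartheta\in[0,1]$ satisfies $P^*(\mathcal E^c)=O_P(n^{-A})$.*

*Proof.* We use a theorem of Sakhanenko (1985), see also Shao (1995). For $p>2$, independent centered variables $e_i$ can be coupled with independent centered normal variables $e_i'$ of the same variances so that

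$$E\max_k\Big|\sum_{i\le k}(e_i-e_i')\Big|^p\le C_p\sum_iE|e_i|^p.$$

Assume without loss of generality that $r\le4$, and fix $\alpha\in(1/r,1/2)$. As in Shao (1995), apply the theorem to $i^{-\alpha}e_i$ and sum by parts. This gives a Brownian motion $W$ with

$$E\max_kk^{-\alpha p}\Big|\sum_{i\le k}e_i-W\Big(\sum_{i\le k}Ee_i^2\Big)\Big|^p\le C_p\sum_ii^{-\alpha p}E|e_i|^p.\tag{A.7}$$

We treat each side of $\vartheta_0$ separately, and label its observations by increasing distance from $\vartheta_0$. Let $k=k(\vartheta)$ be the number of covariates in $(\vartheta_0,\vartheta]$, or in $(\vartheta,\vartheta_0]$ if $\vartheta<\vartheta_0$. Put

$$\ell=n(|\vartheta-\vartheta_0|\vee h_n),\qquad\bar m=(\ell/n)^qI\{\vartheta>\vartheta_0\}.$$

Then $m\le C\bar m$ on that interval. Fix a small $\eta>0$, and fix $p\ge r$ with $p\eta\ge A+1$. All bounds below are uniform in $\vartheta$. Bounds that are $\mathcal F$-measurable need only hold with probability tending to one.

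*The design.* Use Bernstein's inequality on a grid of mesh $1/n$, and monotonicity between grid points. This gives $k\le C\ell$ and

$$\Big|\sum_{i\le k}\sigma^2(X_i)-n|v(\vartheta)|\Big|\le n^\eta\sqrt\ell,\qquad\Big|\sum_{i\le k}m(X_i)-nM(\vartheta)\Big|\le n^\eta\bar m\sqrt\ell .$$

*The errors.* Apply (A.7) with exponent $r$, conditionally on the design. Since $\alpha r>1$,

$$\sum_{i\le k}\varepsilon_i=W\Big(\sum_{i\le k}\sigma^2(X_i)\Big)+O_P(k^\alpha).$$

Also $\sum_ii^{-\alpha r}|Y_i|^r=O_P(1)$, and hence $\sum_ii^{-\alpha p}|Y_i|^p=O_P(1)$.

Next apply the inequalities of Doob and von Bahr–Esseen, with exponent $r/2$, to the variables $i^{-2\alpha}(Y_i^2-E[Y_i^2\mid X_i])$. Summation by parts gives $\sum_{i\le k}Y_i^2=\sum_{i\le k}(\sigma^2+m^2)(X_i)+O_P(k^{2\alpha})$. Since $2\alpha>1/2$, it follows that

$$\sum_{i\le k}Y_i^2=O_P(k),\qquad\Big|\sum_{i\le k}Y_i^2-n|v(\vartheta)|\Big|\le C(n^\eta\ell^{2\alpha}+\bar m^2\ell).$$

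A Brownian motion has increments at most $n^\eta\sqrt{1+|s-s'|}$ between all $s,s'\in[0,n^2]$, except with probability $O(n^{-A})$. In particular, $|\sum_{i\le k}Y_i|\le nM(\vartheta)+Cn^\eta\sqrt\ell$.

*Poissonization.* Let the bootstrap sample consist of the first $n$ terms of an infinite sequence of draws. Let $\nu$ be an independent Poisson variable with mean $n$. Let $w_i$ count the appearances of observation $i$ among the first $\nu$ draws. The $w_i$ are i.i.d. Poisson variables with mean one. We have $|\nu-n|\le n^{2/3}$ except with probability $O(n^{-A})$.

Given such a $\nu$, the bootstrap sum over the first $k$ observations differs from $\sum_{i\le k}w_iY_i$ by a sum of $|\nu-n|$ conditionally i.i.d. terms. Its conditional mean has modulus at most $n^{-1/3}|\sum_{i\le k}Y_i|$. By Rosenthal's inequality its $p$th absolute central moment is at most

$$C_p\Big[\Big(n^{-1/3}\sum_{i\le k}Y_i^2\Big)^{p/2}+\sum_{i\le k}|Y_i|^p\Big]=O_P(1)\,(n^{-1/6}\sqrt k+k^\alpha)^p .$$

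Use Markov's inequality and a union bound over $k$. The sum deviates from its mean by at most $n^\eta(n^{-1/6}\sqrt k+k^\alpha)$, except with $P^*$-probability $O_P(n^{-A})$.

*The weights.* Apply (A.7) to $e_i=(w_i-1)Y_i$, conditionally on $\mathcal F$. This gives a process $V$ that is a Brownian motion given $\mathcal F$. Except with $P^*$-probability $O_P(n^{-A})$,

$$\Big|\sum_{i\le k}(w_i-1)Y_i-V\Big(\sum_{i\le k}Y_i^2\Big)\Big|\le n^\eta k^\alpha .$$

The errors, and likewise the weights, are conditionally independent on the two sides of $\vartheta_0$. So the one-sided Brownian motions can be chosen independent. We join them, with a change of sign on the left.

Finally, use the increment bound to replace both clocks by $n|v(\vartheta)|$. The total error is at most

$$Cn^{2\eta}\big(\ell^\alpha+n^{-1/6}\sqrt\ell+\bar m\sqrt\ell\big)+n^{-1/3}\,nM(\vartheta).$$

Here $\ell^\alpha\le(nh_n)^{\alpha-1/2}\sqrt\ell$. Distinguishing the cases $\ell=nh_n$ and $\ell>nh_n$ shows that $\bar m\sqrt\ell\le C(nh_n)^{-1/2}(\sqrt\ell+nM(\vartheta))$. Since $nh_n$ is a positive power of $n$, the lemma follows for small $\eta$. ∎

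Define

$$p_n(\vartheta)=P^*(\bar\vartheta^*_{n,1}>\vartheta),\qquad\Xi(h)=-\log P^*\big(V+W\ge0\text{ on }[nv(0),-nh]\big).$$

The function $p_n$ depends only on the data. It is the conditional probability that $M_n^*$ has a minimizer larger than $\vartheta$. By Brownian scaling, $\Xi(h)$ is distributed as $\xi_{\log(|v(0)|/h)}$. By (A.1), for deterministic $h<h'<|v(0)|$ with $h'/h\to\infty$,

$$0\le\Xi(h)-\Xi(h')\le(\gamma+o_P(1))\log(h'/h).\tag{A.8}$$

**Lemma A.2.** *For deterministic $\vartheta_n\to\vartheta_0$ put*

$$h=(\vartheta_0-\vartheta_n)\vee h_n,\qquad L=\log(1/h),\qquad K=2\kappa n(\vartheta_n-\vartheta_0)_+^{2q+1}.$$

*Assume either (I) $\vartheta_n\le\vartheta_0-h_n$, or (II) $K\to\infty$ and $K=O(\log n)$. Take $A$ in Lemma A.1 large enough. Then there is a variable $\zeta_n\sim N(0,K)$, independent of $(W(t))_{t\le0}$, such that*

$$\Xi(hL^6)-O_P(1)\ \le\ -\log p_n(\vartheta_n)-\frac K2-\zeta_n\ \le\ \Xi(h)+O_P(1)+o_P(\sqrt K).$$

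*Proof.* **Step 1: rescaling.** Use the time variable $t=v(\vartheta)/h$. Its smallest value is $-T$, where $\log T=L+O(1)$. Put

$$Z(t)=\sqrt{n/h}\,\big(M_n^*(\vartheta)-M_n^*(\vartheta_0)\big),\qquad d(t)=\sqrt{n/h}\,M(\vartheta),\qquad\tau=v(\vartheta_n)/h .$$

Rescale $W$ and $V$ accordingly, keep their names, and let $U=W+V$. Then $p_n(\vartheta_n)$ is the $P^*$-probability that $Z$ has a minimizer larger than $\tau$.

We have $Z(0)=0$ and $d(t)=0$ for $t\le0$. Since $h\ge h_n$, we have $d(t)\ge ct_+^{q+1}$, and on $\mathcal E$

$$|Z(t)-d(t)-U(t)|\le n^{-\beta}\big(\sqrt{|t|\vee1}+d(t)\big).\tag{A.9}$$

Note also that $L\to\infty$ and $L\le\log n$.

In case (I) we have $\tau\to-1$ and $K=0$, and we set $\zeta_n=0$.

In case (II) we have $h=h_n$, $\tau\to\infty$ and $\tau=o(L)$. Let $d_0(t)=\mu t^{q+1}/(q+1)$. By (A.6) and (A.9) there is $\beta'>0$ such that, on $\mathcal E$,

$$|Z(t)-d_0(t)-U(t)|\le n^{-\beta'}\qquad\text{for }0\le t\le L^2.\tag{A.10}$$

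Put $Q(u)=\int_0^ud_0'(t)^2dt$. Define standard Brownian motions $\zeta$ and $\zeta^*$ by

$$\zeta(Q(u))=\int_0^ud_0'\,dW,\qquad\zeta^*(Q(u))=\int_0^ud_0'\,dV .$$

Set $\zeta_n=\zeta(K)$. By (A.6), $Q(\tau)=K+o(1)$, and so $\zeta(Q(\tau))=\zeta_n+o_P(1)$. We may therefore write $K$ for $Q(\tau)$ below. In particular $\sqrt K\asymp\tau^{q+1/2}$.

In both cases there is a constant $C_1$ such that $\Xi(h)+K+|\zeta_n|\le C_1L$ with probability tending to one. We take $A>C_1+1$. Events of $P^*$-probability $O_P(n^{-A}+e^{-cL^2})$ are then negligible relative to the bounds derived below.

**Step 2: upper bound for $p_n(\vartheta_n)$.** On $\mathcal E$, (A.9) gives $Z(t)\ge3t_+-C+U(t)$ for $t\ge-2$. We have $\inf_{t\ge-2}(W(t)+t_+)=O_P(1)$. Also $\inf_{t\ge-2}(V(t)+t_+)\ge-L^2/2$, except with probability $O(e^{-cL^2})$. So outside a negligible event,

$$Z(t)\ge t_+-L^2\qquad\text{for all }t\ge-2 .$$

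Suppose now that $Z$ has a minimizer $u>\tau$. Since $Z(u)\le0$, we get $u\le L^2$, and $Z\ge-L^2$ everywhere. By (A.9) this implies

$$U(-s)\ge-2\sqrt s/L\qquad\text{for all }s\in[L^6,T].\tag{A.11}$$

By (A.2) and (A.3), this event has $P^*$-probability $\exp(-\Xi(hL^6)+O_P(1))$. This settles case (I).

In case (II) the function $d_0'$ is increasing with $d_0'(0)=0$. Minimality of $u$ gives $\int_0^u(Z(u)-Z(t))\,d_0''(t)\,dt\le0$. Insert (A.10) and integrate by parts. For $y=Q(u)\ge K$ we obtain

$$y+\zeta(y)+\zeta^*(y)\le1 .$$

The variable $D=\sup_{y\ge K}\{\zeta(K)-\zeta(y)-(y-K)/2\}$ is $\mathcal F$-measurable and standard exponential. The last display implies

$$\sup_{y\ge0}\{-\zeta^*(y)-y/2\}\ge K/2+\zeta(K)-1-D .$$

Given $\mathcal F$, the supremum on the left is standard exponential. It is also conditionally independent of the event (A.11), which involves $V$ only at negative times. Multiplying the two probabilities proves the first inequality of the lemma.

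**Step 3: lower bound for $p_n(\vartheta_n)$.** Let $\mathcal E_0$ be the event that

$$U(-s)\ge-1\ \text{ for }0\le s\le\tfrac12,\qquad U(-s)\ge\sqrt s/L\ \text{ for }\tfrac12\le s\le T .$$

Apply Slepian's inequality to the ranges $[0,\frac12]$, $[\frac12,1]$ and $[1,T]$, and use (A.2) on the last one. This gives $-\log P^*(\mathcal E_0)\le\Xi(h)+O_P(1)$.

On $\mathcal E\cap\mathcal E_0$ we have $Z>0$ on $[-T,-\frac12]$ and $Z\ge-2$ on $[-\frac12,0]$. So every minimizer exceeds $-\frac12$. This settles case (I).

In case (II), fix $\eta\in(0,1)$ and put $\theta=\eta\tau^{1/2-q}\le\tau$. Define

$$\mathcal E_1=\Big\{\sup_{[0,\tau]}|d_0+U|\le\eta\sqrt\tau\Big\},\qquad\mathcal E_2=\big\{(d_0+U)(\tau+\theta)-(d_0+U)(\tau)\le-3\eta\sqrt\tau\big\}.$$

On $\mathcal E\cap\mathcal E_0\cap\mathcal E_1\cap\mathcal E_2$, and for large $n$, (A.10) gives

$$Z(\tau+\theta)\le-2\eta\sqrt\tau+1<-\eta\sqrt\tau-2\le\inf_{t\le\tau}Z(t).$$

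So every minimizer exceeds $\tau$. The events $\mathcal E_0,\mathcal E_1,\mathcal E_2$ are independent given $\mathcal F$. It remains to bound the probabilities of the last two.

Let $\mathcal S=\{\sup_{[0,\tau]}|U|\le\eta\sqrt\tau\}$. By the Cameron–Martin formula,

$$P^*(\mathcal E_1)=E^*\big[I_{\mathcal S}\exp(\zeta^*(K)-K/2)\big].$$

On $\mathcal S$, integration by parts gives $|\zeta(K)+\zeta^*(K)|=|\int_0^\tau d_0'\,dU|\le2\mu\eta\tau^{q+1/2}$. The variable $P^*(\mathcal S)$ is almost surely positive, and by scaling its law does not depend on $n$. Hence

$$-\log P^*(\mathcal E_1)\le K/2+\zeta(K)+C\eta\sqrt K+O_P(1).$$

Next, $d_0(\tau+\theta)-d_0(\tau)\le\mu(2\tau)^q\theta=C\eta\sqrt\tau$, and $W(\tau+\theta)-W(\tau)=O_P(\sqrt\theta)$. The normal tail estimate gives

$$-\log P^*(\mathcal E_2)\le C\eta^2\tau/\theta+O_P(1)\le C\eta\sqrt K+O_P(1).$$

The constants $C$ do not depend on $\eta$. Since $K\to\infty$ and $\eta$ is arbitrary, the second inequality of the lemma follows. ∎

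### A.4 Proof of Theorem 3.3

Fix $z\in\mathbb R$, and note that $s_n^2\asymp\log B$. For large $n$ let $\vartheta_n$ be the largest solution of $\Lambda_n(\vartheta)=\log B+zs_n$. Then $\vartheta_n\to\vartheta_0$. With $h,L,K$ as in Lemma A.2,

$$\gamma L+K/2=\log B+zs_n,\qquad\omega^2L+K=s_n^2+O(s_n).$$

We claim that

$$\frac{-\log p_n(\vartheta_n)-\gamma L-K/2}{\sqrt{\omega^2L+K}}\ \xrightarrow{d}\ N(0,1).\tag{A.12}$$

By passing to subsequences we may assume that (I) holds, or that (II) holds, or that $\vartheta_n>\vartheta_0-h_n$ and $K=O(1)$.

In the first two cases, Lemma A.2 and (A.8) show that the numerator equals

$$(\Xi(h)-\gamma L)+\zeta_n+O_P(\log L)+o_P(\sqrt K).$$

The first two terms are independent, so (A.12) follows from Theorem 3.2.

In the third case, $-\log p_n(\vartheta_n)$ lies between the values of $-\log p_n$ at $\vartheta_0-h_n$ and at $\vartheta_0+h_n\log\log n$. By Lemma A.2 and (A.8), both values are $\Xi(h_n)+o_P(\sqrt{L_n})$. Theorem 3.2 again gives (A.12).

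By (A.12), $s_n^{-1}\log(Bp_n(\vartheta_n))$ converges in distribution to $N(-z,1)$. We have $s_n\to\infty$ and $1-Bp\le(1-p)^B\le e^{-Bp}$. Therefore

$$P\big(\Lambda_n(\hat\vartheta_{n,B})\le\log B+zs_n\big)=P(\hat\vartheta_{n,B}\le\vartheta_n)=E(1-p_n(\vartheta_n))^B\to\Phi(z).\qquad∎$$

### A.5 Proof of Corollaries 3.4, 3.6 and 3.7

*Corollary 3.4.* By Theorem 3.3,

$$\Lambda_n(\hat\vartheta_{n,B})-\gamma L_n=a_n+s_n\chi_n,$$

where $\chi_n$ is asymptotically standard normal and $s_n=O(\sqrt{L_n})$.

In case (a) this is negative with probability tending to one. Then $\hat\vartheta_{n,B}<\vartheta_0-h_n$ and $\Lambda_n(\hat\vartheta_{n,B})=-\gamma\log(\vartheta_0-\hat\vartheta_{n,B})$. Since $s_n^2=\omega^2\gamma^{-1}\log B$, the claim follows.

In case (b) we have $s_n\sim\omega\sqrt{L_n}$, and the displayed quantity is positive exactly when $\hat\vartheta_{n,B}>\vartheta_0$.

In case (c) it is positive with probability tending to one, and it then equals $\kappa n(\hat\vartheta_{n,B}-\vartheta_0)^{2q+1}$. Since $s_n/a_n\to0$, the delta method applies.

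*Corollary 3.6.* Keep the covariates, the errors and the resampling indices fixed, and increase $m$ pointwise. This turns a bootstrap objective $F_1$ into $F_2$, where $F_2-F_1$ is non-decreasing. Suppose $x$ minimizes $F_2$ and $x'\le x$ minimizes $F_1$. Then $F_1(x)-F_1(x')\le F_2(x)-F_2(x')\le0$, so $x$ also minimizes $F_1$. Hence $\hat\vartheta_{n,B}$ is non-increasing in $m$.

For $0<c'<c$ there is $\Delta>0$ such that

$$c'(x-\vartheta_0)_+^qI\{x\le\vartheta_0+\Delta\}\le m(x)\le C(x-\vartheta_0)_+^{q'} .$$

Both bounding functions satisfy (B). Apply Corollary 3.4(c) with $B=n$ to each of them, and take $c'$ close to $c$.

*Corollary 3.7.* For sufficiency, choose $B$ with $a_n=\min(n\delta_n^{2q+1},\log n)+o(1)$ and apply Corollary 3.4(c).

For necessity, suppose that $\hat\vartheta_{n,B}-\vartheta_0=O_P(\delta_n)$ and that $n\delta_n^{2q+1}=O(\sqrt{\log n})$ along a subsequence. Lemma A.2 gives $p_n(\vartheta_0-\sqrt{h_n})=o_P(1)$, so $B\to\infty$ along this subsequence. The assumed rate implies

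$$-O_P(\log\log n)\le\Lambda_n(\hat\vartheta_{n,B})-\gamma L_n\le O_P(\sqrt{L_n}).$$

By Theorem 3.3, $a_n/\sqrt{L_n}$ is then bounded. Along a further subsequence, $(\Lambda_n(\hat\vartheta_{n,B})-\gamma L_n)/\sqrt{L_n}$ has a normal limit with variance $\omega^2>0$. The lower bound in the display forces this limit to be supported on $[0,\infty)$, a contradiction. ∎

### A.6 Proof of Theorem 4.1

Let $N(\vartheta)=\min\{b:\bar\vartheta^*_{n,b}>\vartheta\}$. Given the data, it is geometric with parameter $p_n(\vartheta)$. So for the deterministic sequences below, $\log N(\vartheta)=-\log p_n(\vartheta)+O_P(1)$. Put

$$\vartheta^{(1)}=\vartheta_0-h_n(\log n)^2,\qquad\vartheta^{(2)}=\vartheta_0-h_n,\qquad\vartheta^{(3)}=\vartheta_0+\Big(\frac{16\log\log n}{\kappa n}\Big)^{1/(2q+1)}.$$

By Corollary 3.4(c) there are constants $0<c_1<c_2$ such that

$$\hat\vartheta_{n,n^j}-\vartheta_0=(c_j+o_P(1))\,h_n(\log n)^{1/(2q+1)},\qquad j=1,2.$$

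Hence $\vartheta_0-\check\vartheta_n=(c_2-c_1+o_P(1))\,h_n(\log n)^{1+1/(2q+1)}$. With probability tending to one we thus have $\vartheta^{(1)}<\check\vartheta_n\le\vartheta^{(2)}$, and so

$$N(\vartheta^{(1)})\le\hat N\le N(\vartheta^{(2)}).$$

Lemma A.2, (A.8) and $L\le\log n$ give

$$\log\frac{N(\vartheta^{(2)})}{N(\vartheta^{(1)})}\le\Xi(h_n)-\Xi(h_n(\log n)^8)+O_P(1)\le(8\gamma+o_P(1))\log\log n$$

and

$$\log\frac{N(\vartheta^{(3)})}{N(\vartheta^{(2)})}\ge\Xi(h_n(\log n)^6)-\Xi(h_n)+(16+o_P(1))\log\log n\ge(16-6\gamma+o_P(1))\log\log n .$$

Since $\gamma\le1$, we have $8\gamma<9<16-6\gamma$. It follows that $N(\vartheta^{(2)})\le\hat B<N(\vartheta^{(3)})$ with probability tending to one. This is the event $\vartheta^{(2)}<\hat\vartheta_{n,\hat B}\le\vartheta^{(3)}$. ∎
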